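# Threshold Saturation for General Sparse Inference and Its Application to Task Assignment in Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief propagation (BP) is a standard method for recovering true labels from crowdsourced answers. On random regular task assignments, it is known to be Bayes optimal for binary one-coin workers when every task receives sufficiently many answers, but message passing can be suboptimal in other regimes. In coding theory, a similar gap is closed by spatial coupling, and this threshold saturation has been conjectured to hold for a broad class of graphical models. We prove it for Bayesian inference on sparse regular factor graphs with any finite label set, any class prior and any finite observation channel. We first determine the limiting Bayes error of the random regular assignment, with no convexity or positivity hypothesis. We then show that BP matches this error to any desired accuracy on a spatially coupled assignment with the same degrees and an arbitrarily small fraction of gold tasks. BP is also nearly Bayes optimal on the coupled assignment itself. The bounds are explicit and do not depend on the crowd.

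## 1. Introduction

Crowdsourcing compensates for unreliable workers by collecting several answers for each task. In the Dawid and Skene (DS) model (Dawid & Skene, 1979), every worker has an unknown confusion matrix. When a worker answers only a few questions, this matrix cannot be estimated accurately, and labels must be inferred jointly through the graph that links tasks to workers. The requester chooses this graph. Can it be chosen so that message passing extracts essentially all the information in the answers?

The usual choice is a random regular graph (Karger et al., 2014), with belief propagation (BP) for inference (Liu et al., 2012). Ok et al. (2016) proved that BP is optimal for binary one-coin workers once the number of answers per task is large enough, and left small degrees open. Schmidt & Zdeborová (2018) found regions of a dense limit in which message passing is suboptimal.

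For error-correcting codes, such gaps disappear when copies of the graph are coupled along a line. Kudekar et al. (2011) proved this *threshold saturation* for the erasure channel and conjectured that it extends to a large range of graphical systems.

Two obstacles stand in the way of a general theorem. First, the performance that BP should match has been unknown. The usual proofs of the Bethe formula for sparse models need a convexity hypothesis, which a general channel need not satisfy. Second, saturation proofs have relied on special structure, such as a finite-dimensional recursion or the algebra of parity checks.

To remove the first obstacle, we use the fact that the Bethe functional has the necessary convexity along chains of experiments ordered by informativeness. A comparison argument lets us work only along such chains. This gives the limiting conditional entropy and Bayes error for every channel (Theorem 1).

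To remove the second, we apply the same order to the coupled recursion. BP on the coupled assignment then matches the Bayes error of the random assignment (Theorem 2) and of the coupled assignment itself (Theorem 3). These results hold for all degrees, all numbers of classes and all populations of confusion matrices.

## 2. Related Work

**Table 1.** Scope of existing results and of this work.

| | Observation model | Restriction | Conclusion |
|---|---|---|---|
| Ok et al. (2016) | Binary one-coin DS | Large task degree | BP is optimal |
| Schmidt & Zdeborová (2018) | Binary one-coin DS | Dense limit | Message passing can be suboptimal |
| Kudekar et al. (2013); Kumar et al. (2014) | Binary parity checks | Symmetric noise | Saturation |
| Coja-Oghlan et al. (2018; 2021) | Finite alphabets | Convexity hypothesis | Bethe formula |
| This work | Any finite channel, any regular degrees | Small gold fraction for BP | Bethe formula and saturation |

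Spatial coupling originates with Felström & Zigangirov (1999). Saturation is known for binary codes on symmetric channels (Kudekar et al., 2013; Kumar et al., 2014), for scalar recursions (Yedla et al., 2014), and for particular further models, including non-binary codes on the erasure channel (Andriyanova & Graell i Amat, 2016) and compressed sensing (Krzakala et al., 2012; Donoho et al., 2013). Giurgiu et al. (2016) related the Bayes thresholds of coupled and uncoupled codes.

Our assignment is a ring version of the ensemble of Kudekar et al. (2011). Our analysis of it adapts the potential and shift argument of Yedla et al. (2014) and Kumar et al. (2014). Theorem 3 uses an area argument in the manner of Méasson et al. (2009).

The Bethe formula for sparse inference was proved under a convexity hypothesis by Coja-Oghlan et al. (2018), and for prescribed degrees by Coja-Oghlan et al. (2021). Without convexity, Chen et al. (2022) solved dense Gaussian models, and Dominguez & Mourrat (2024) obtained a one-sided bound for the sparse block model. Both works use Hamilton–Jacobi equations, and our comparison argument is a discrete relative of that method.

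We also use the pinning idea of Montanari (2008) and the cavity scheme of Aizenman et al. (2003). Lemma 7 is a form of the strong replica symmetry of Barbier & Panchenko (2022). We prove it directly because we need it uniformly over a family of systems and for channels with zero entries.

## 3. Dawid and Skene Model

In this section, we formulate the inference problem.

There are $n$ tasks with independent labels $G_1,\dots,G_n$, drawn from a class prior $\rho$ with full support on $[K]$, where $K\ge2$. Each task has $\ell$ *slots*, and each worker answers $r$ *questions*. The *random regular assignment* matches the $\ell n$ slots uniformly to the questions of $\ell n/r$ workers. Limits are taken along values of $n$ for which all counts are integers. Logarithms are natural.

In the DS model, each worker draws a confusion matrix $\Pi$ from a population $\tau$. On tasks with labels $g_1,\dots,g_r$, the worker returns $y\in[K]^r$ with probability
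$$W(y\mid g_1,\dots,g_r)=\mathbb E_{\Pi\sim\tau}\prod_{j=1}^r\Pi_{g_j,y_j}.$$
We need only the following property.

**Assumption 1.** Given the labels and the assignment, the workers' outputs are independent and are drawn from a channel $W$ from $[K]^r$ to a finite set. Permuting the inputs of $W$ only relabels its outputs.

Any finite channel can be put in this form by shuffling its inputs at random and including the shuffle in the output. Unequal workloads are covered as well: a fixed list of workers with workloads $r_1,\dots,r_u$ forms one channel with $r=\sum_j r_j$ inputs.

Each task may also have a conditionally independent *side observation* of its label. A task whose label is disclosed is called *gold*. The error rate of an estimator is $n^{-1}\sum_i\mathbb P(\hat G_i\ne G_i)$.

Let $\beta_i$ be the posterior of $G_i$ given its side observation and any disclosure. Starting from $q\equiv1$, BP iterates
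$$p_{i\to a}(g)\propto\beta_i(g)\prod_{a'\in\partial i\setminus a}q_{a'\to i}(g),\qquad
q_{a\to i}(g)=\sum_{g_{\partial a}:\,g_i=g}W(Y_a\mid g_{\partial a})\prod_{i'\in\partial a\setminus i}p_{i'\to a}(g_{i'}).$$
It outputs a maximizer of $\beta_i(g)\prod_{a\in\partial i}q_{a\to i}(g)$.

## 4. Bayes Error Analysis

We determine the best possible error rate on the random regular assignment. We begin with the quantities that appear in the formula.

An *experiment* is a noisy observation $Z$ of a label $G\sim\rho$. We identify it with the law $\mu$ of the posterior of $G$, which is a probability measure on the simplex with mean $\rho$. We use the following notation.

- $h(\mu)=H(G\mid Z)$ and $\mathrm{err}(\mu)=\int(1-\max_g p_g)\,\mu(dp)$.
- $\bot$ is the empty observation, and $\top$ discloses the label.
- $\mu*c$ combines two conditionally independent observations.
- A convex combination chooses an experiment at random and reports the choice.
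- $b(\mu,c)=h(\mu*c)$ and $\langle\mu,c\rangle=h(\mu)-b(\mu,c)$.

Let $Y$ be the output of $W$ on independent labels $G_1,\dots,G_r$, and let $Z_j$ observe $G_j$ through $\mu_j$. Define
$$J(\mu_1,\dots,\mu_r)=I(G_1,\dots,G_r;Y\mid Z_1,\dots,Z_r).$$
Let $M(\mu_2,\dots,\mu_r)$ be the experiment $(Y,Z_2,\dots,Z_r)$ on $G_1$. We write $J(\mu)$ and $M(\mu)$ when all arguments equal $\mu$.

For a side experiment $B$, put
$$T_B(c)=B*c^{*(\ell-1)},\qquad V_B(c)=\frac1\ell\, h(B*c^{*\ell}),\qquad Q(\mu)=h(\mu)-\frac1rJ(\mu).$$
The Bethe functional and its largest value at a fixed point are
$$\Phi_B(\mu)=V_B(M(\mu))+Q(\mu)-b(\mu,M(\mu)),\qquad U(B)=\max\{\Phi_B(\pi):\pi=T_B(M(\pi))\}.$$
A fixed point attaining $U(B)$ is a *maximizer for $B$*.

Making each task gold with probability $\theta$ replaces $B$ by $B_\theta=(1-\theta)B+\theta\top$. Set $F(\theta)=\ell\,U(B_\theta)$. On the random regular assignment, let $H_n(B)$ be the conditional entropy of all labels given the data, and let $R_n^*(B)$ be the Bayes error rate.

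**Theorem 1.** *Under Assumption 1, the following hold for every $B$.*

*(i) $H_n(B)/n\to\ell\,U(B)$.*

*(ii) $F$ is convex. At every $\theta\in(0,1)$ where $F$ is differentiable, there is a maximizer $\pi$ for $B_\theta$ such that the law of the posterior of a uniformly chosen label converges to $B_\theta*M(\pi)^{*\ell}$. In particular,*
$$R_n^*(B_\theta)\to(1-\theta)\,\mathrm{err}\big(B*M(\pi)^{*\ell}\big).$$

The proof is in Appendix C. On the random assignment, BP is governed by the least informative fixed point, which need not be a maximizer. The next section removes this discrepancy.

## 5. Spatially Coupled Assignment

Fix integers $L>w\ge1$, and split the tasks into $L$ equal blocks indexed by $\mathbb Z_L$. A *round* consists of one worker for each
$$(y,j_1,\dots,j_r)\in\mathbb Z_L\times\{0,\dots,w-1\}^r.$$
The $a$-th question of this worker is sent to block $y+j_a$. We take enough rounds to fill all slots, and match questions to slots uniformly within each block. We call this the *ring assignment*. It has exactly the same degrees and number of workers as the random regular assignment.

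The *coupled assignment* is the ring assignment with two kinds of gold tasks. The blocks $-w+1,\dots,0$ form a *seed* and are entirely gold. Every other task is gold independently with probability $\theta$.

Let $R^{\rm BP}_{n,k}(\theta)$ be the error rate of $k$ iterations of BP on the coupled assignment. Let $R^{\rm SC}_n(\theta)$ be the Bayes error rate on the same assignment.

**Theorem 2.** *Under Assumption 1, for every $\theta\in(0,1]$,*
$$\lim_{k\to\infty}\lim_{n\to\infty}R^{\rm BP}_{n,k}(\theta)\le\liminf_{n\to\infty}R_n^*(B)+2\sqrt{\log K}\left(\frac{\ell}{\theta w}\right)^{1/4}.$$

**Theorem 3.** *Under Assumption 1, for every $\varepsilon\in(0,1/2]$,*
$$\limsup_{k\to\infty}\limsup_{n\to\infty}\frac1\varepsilon\int_\varepsilon^{2\varepsilon}\big(R^{\rm BP}_{n,k}(\theta)-R^{\rm SC}_n(\theta)\big)\,d\theta\le\left[\frac{\log K}{\varepsilon}\left(\sqrt{\frac\ell w}+\frac{w}{2L}\right)\right]^{1/2}.$$

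Both proofs are in Appendix D. For a concrete choice, draw $\theta$ uniformly from $[\varepsilon,2\varepsilon]$ and take
$$w=\lceil16\,\ell\,\varepsilon^{-6}\log^2K\rceil,\qquad L=\lceil w\,\varepsilon^{-3}\log K\rceil.$$
Both gaps are then at most $\varepsilon$, and the expected gold fraction is at most $3\varepsilon$. These parameters do not depend on $\rho$, $W$, $B$ or $r$. The same parameters therefore serve every worker population and every finite list of workloads, however unequal.

When there are no side observations, BP need not know the crowd either. Estimate $\rho$ from the seed, and estimate $W$ from the workers whose questions all fall in the seed. Both estimates are consistent. For fixed $k$, there are finitely many tree neighborhoods of positive probability, and on each the belief is continuous in $(\rho,W)$. With probability tending to one, plug-in BP thus selects a maximizer of the true belief on all of them. There are finitely many such local rules, and by the Efron–Stein inequality their empirical errors concentrate at the same limit. Hence both theorems hold for plug-in BP.

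The number of iterations needed for a given accuracy is independent of $n$, but we do not bound it explicitly. The theorems concern the performance of BP and are not separations in computational complexity. They also do not assert that regular assignments are best among all assignments.

## 6. Conclusions

We determined the limiting Bayes error of random regular assignments for arbitrary finite observation channels. We then proved that spatial coupling, with an arbitrarily small fraction of gold tasks, lets BP attain this error. This establishes threshold saturation for Bayesian inference on sparse regular factor graphs. For crowdsourcing, it gives an assignment on which BP is nearly Bayes optimal at every degree and for every DS population.

## A. Properties of Experiments

Experiments form a compact convex set in the weak topology. Write $\mu\preceq\mu'$ if $\mu$ is a garbling of $\mu'$. By Blackwell (1953), this is equivalent to $\int f\,d\mu\le\int f\,d\mu'$ for all continuous convex $f$. The order is therefore closed and preserved by mixtures, and monotone sequences converge.

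The maps $*$, $M$, $h$ and $J$ are affine in each argument, and we extend them linearly to differences. They are continuous, since Bayes' rule weights each updated posterior by its normalizing constant. The maps $*$ and $M$ are monotone. Pinsker's inequality gives
$$0\le\mathrm{err}(\mu)-\mathrm{err}(\mu')\le\sqrt{(h(\mu)-h(\mu'))/2}\qquad(\mu\preceq\mu').\tag{1}$$

For $v\in(0,1)^K$, let $c_v$ be the binary experiment that outputs $1$ with probability $v_G$. Put $f_v(p)=h_2(v\cdot p)$, where $h_2$ is the binary entropy. Then $\langle\mu,c_v\rangle-\int f_v\,d\mu$ does not depend on $\mu$.

The functions $f_v$, even with $v$ rational, span a dense subspace of the continuous functions on the simplex. Indeed, no derivative of $h_2$ vanishes at $1/3$. Differentiating in $v$ at $(1/3,\dots,1/3)$ therefore puts every $(u\cdot p)^j$, and hence every polynomial, in their closed span.

**Lemma 4.** *If $\mu\preceq\mu'$ and $c\preceq c'$, then*
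$$b(\mu'-\mu,c'-c)\ge0.\tag{2}$$
*For arbitrary experiments,*
$$J(\mu'-\mu,\mu_2,\dots,\mu_r)=\langle\mu'-\mu,M(\mu_2,\dots,\mu_r)\rangle.\tag{3}$$
*If $c,c'$ are comparable and $\mu,\mu'$ are comparable, in either direction, then*
$$V_B(c')-V_B(c)\ge b(T_B(c),c'-c),\qquad Q(\mu')-Q(\mu)\ge b(\mu'-\mu,M(\mu)).\tag{4}$$

*Proof.* First, realize the experiments by conditionally independent chains $G\to Z'\to Z$ and $G\to C'\to C$. The left side of (2) is
$$I(G;Z'\mid Z,C)-I(G;Z'\mid Z,C')=I(C';Z'\mid Z,C)\ge0.$$

Second, the chain rule gives
$$J(\mu_1,\dots,\mu_r)=\langle\mu_1,M(\mu_2,\dots,\mu_r)\rangle+I(G_2,\dots,G_r;Y\mid G_1,Z_2,\dots,Z_r).\tag{5}$$
The last term does not depend on $\mu_1$, which proves (3).

Finally, let $c_s=c+s(c'-c)$ and $\mu_s=\mu+s(\mu'-\mu)$. Using (3) and the symmetry of $J$,
$$\tfrac{d}{ds}V_B(c_s)=b(T_B(c_s),c'-c),\qquad \tfrac d{ds}Q(\mu_s)=b(\mu'-\mu,M(\mu_s)).$$
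By (2), both derivatives are smallest at $s=0$. This proves (4). ∎

**Lemma 5.** *Let $\mu_\theta$ be increasing in a real random variable $\theta$, and let $\bar\mu=\mathbb E\mu_\theta$. Then $\mathbb EJ(\mu_\theta)\le J(\bar\mu)$.*

*Proof.* Let $J_a$ be the expectation of $J$ with $a$ arguments equal to $\mu_\theta$ and the others equal to $\bar\mu$. For $1\le a<r$, let $c_\theta$ be $M$ with $a$ arguments equal to $\mu_\theta$ and the others equal to $\bar\mu$. For an independent copy $\theta'$, (3) and (2) give
$$2(J_{a+1}-J_a)=-\mathbb E\,b(\mu_\theta-\mu_{\theta'},c_\theta-c_{\theta'})\le0.$$
Hence $J_r\le J_1=J(\bar\mu)$. ∎

We also need partly filled assignments. Let $x=(t,\nu)$, where $t\ge0$ and $\nu$ is a nonnegative combination of experiments with total mass $|\nu|\le1-t$. Here $t$ is the fraction of slots used by workers, and $\nu$ describes slots used by single observations. With $\nu^\circ=\nu+(1-t-|\nu|)\bot$, define
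$$M_x(\mu)=tM(\mu)+\nu^\circ,\qquad Q_x(\mu)=tQ(\mu)+b(\mu,\nu^\circ),$$
$$\Phi_{x,B}(\mu)=V_B(M_x(\mu))+Q_x(\mu)-b(\mu,M_x(\mu)).$$

Let $U(x,B)$ be the maximum of $\Phi_{x,B}$ over the fixed points of $T_B\circ M_x$. This set is compact, and it is nonempty by iteration from $\bot$. By compactness, $U$ is upper semicontinuous in $(x,B)$. The case $x=(1,0)$ is that of Section 4.

**Lemma 6.** *If $\mu$ is comparable with $T_B(M_x(\mu))$, then its iterates converge monotonically to a fixed point $\mu^\infty$, and*
$$\Phi_{x,B}(\mu)\le\Phi_{x,B}(\mu^\infty)\le U(x,B).$$

*Proof.* Convergence to a fixed point follows from monotonicity and continuity. Put $c=M_x(\mu)$, $\mu'=T_B(c)$ and $c'=M_x(\mu')$. The second inequality in (4) also holds for $Q_x$ and $M_x$. Thus
$$\Phi_{x,B}(\mu')\ge V_B(c)+b(\mu',c'-c)+Q_x(\mu)+b(\mu'-\mu,c)-b(\mu',c')=\Phi_{x,B}(\mu).$$
Iterate and pass to the limit. ∎

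In particular, Lemma 6 applies to a fixed point after $t$ is lowered, after mass is added to $\nu$, or after $B$ is replaced by a comparable experiment.

If $\pi$ is a fixed point for $(x,B)$ and $x'=(t+\alpha,\nu+\alpha' c)$ is admissible, expanding the polynomial $V_B$ gives
$$\Phi_{x',B}(\pi)-\Phi_{x,B}(\pi)=-\frac\alpha rJ(\pi)-\alpha'\langle\pi,c\rangle+O(\alpha^2+\alpha'^2).\tag{6}$$
The implied constant depends only on $\ell$ and $K$.

## B. Asymptotic Independence

Consider the ring assignment without a seed. We allow $L=w=1$, which is the random regular assignment. Each block has $S=\ell n/L$ slots.

A *state* $s=(m;c_1,\dots,c_j)$ consists of $m$ rounds of workers and, in each block, one single observation through each $c_i$. Questions and single observations occupy distinct uniformly random slots of their blocks. The *load* is $\lambda=(mrw^r+j)/S$, and the remaining slots are *free*. Each task is also observed through $B$ and is gold with probability $\theta$. Let $D_\theta$ denote all the data, including the assignment.

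Let $\mu_{s,\theta}$ be the law of the posterior of the owner of a uniformly random free slot in a given block. By rotation symmetry, it does not depend on the block. It increases with $\theta$.

Fix $\delta,\eta\in(0,1/4)$, and write $\mathbb E_\theta$ for the uniform average over $[0,\eta]$.

**Lemma 7.** *Fix blocks $z_1,\dots,z_q$, and choose distinct uniformly random free slots in them. Let $P$ be the joint posterior of the labels of their owners. For every continuous $f$, uniformly over states with $\lambda\le1-\delta$,*
$$\mathbb E_\theta\left|\mathbb Ef(P)-\int f(p_1\otimes\dots\otimes p_q)\,d\mu_{s,\theta}^{\otimes q}\right|\to0.$$

*Proof.* Let $R$ contain each task independently with probability $\gamma=n^{-1/4}$, and put
$$\Delta(\theta)=\frac1n\sum_iI(G_i;G_R\mid D_\theta,R).$$
The function $g(\theta)=n^{-1}\sum_iH(G_i\mid D_\theta)$ is decreasing with values in $[0,\log K]$, and $\Delta(\theta)\le g(\theta)-g(\theta+\gamma)$. Hence $\mathbb E_\theta\Delta\le\gamma\log K/\eta\to0$.

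First, we show that $P$ is close to the product of its marginals. Up to $q$ independent uniform tasks can be coupled to lie in $R$ whenever $|R|\ge q$. By the chain rule, for $q$ independent uniform tasks the expected Kullback–Leibler divergence between the joint posterior and the product of its marginals is at most $q\Delta+o(1)$. Given the assignment, the law of our $q$ owners has density at most $(2L/\delta)^q$ with respect to the uniform law. Pinsker's inequality gives the claim.

Second, we compare the empirical law of the marginals with a log-likelihood. Fix a block and a vector $v$. Let $\hat\mu$ be the empirical law of the owners' posteriors over the free slots of this block. If task $i$ of the block has $\varphi_i$ free slots, *probe* it through $c_v$ with probability $\gamma\varphi_i/\ell$, independently of the other tasks. Call the outputs $A_i$. Conditionally on the probed set, define
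$$\Lambda=-\log\mathbb P\big((A_i)_i\mid D_\theta\big),\qquad\Lambda_0=-\sum_{i\text{ probed}}\log\mathbb P(A_i\mid D_\theta).$$

The probed set can be coupled to lie inside $R$. The chain rule and data processing give $\mathbb E(\Lambda_0-\Lambda)\le\gamma n\Delta$. Since $\mathbb Ee^{\Lambda-\Lambda_0}\le1$, we also have $\mathbb E(\Lambda-\Lambda_0)_+\le1$. Therefore
$$\mathbb E|\Lambda_0-\Lambda|\le\gamma n\Delta+2,\qquad \mathbb E[\Lambda_0\mid D_\theta]=\frac{\gamma(1-\lambda)n}{L}\int f_v\,d\hat\mu.\tag{7}$$

Third, we prove $\operatorname{Var}\Lambda=O(n)$. The variable $\Lambda$ is the difference of the log-likelihoods of the observations without and with the probes. Let $\mathcal Z$ be either likelihood. We use counting measure as the reference for workers, disclosures and probes. For a general experiment $c$, we use $c$ itself as the reference, so that the output $p$ has density $p_g/\rho_g$ given label $g$. All these densities and reference masses are bounded by a constant $C$ that does not depend on the state.

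Delete $a$ observations, chosen independently of the labels and the observation noise, and let $\mathcal Z_-$ be the likelihood of the rest. The ratio $\mathcal Z/\mathcal Z_-$ is a conditional density. Hence $\mathcal Z/\mathcal Z_-\le C^a$ and $\mathbb E[\mathcal Z_-/\mathcal Z]\le C^a$, which imply $\mathbb E\log^2(\mathcal Z/\mathcal Z_-)=O_a(1)$.

The system is generated by $O(n)$ independent variables: the labels, the observation noises, the gold and probe coins, and the transpositions of a Fisher–Yates shuffle in each block. Resampling one transposition changes the shuffle in at most three places. Thus resampling any variable affects only a bounded set of observations, determined by the shuffles and coins. Comparing both versions with the likelihood of the unaffected observations, the Efron–Stein inequality gives $\operatorname{Var}\log\mathcal Z=O(n)$.

Finally, (7) and conditional Jensen give
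$$\mathbb E\left|\int f_v\,d\hat\mu-\int f_v\,d\mu_{s,\theta}\right|=O(\Delta+n^{-1/4}).$$
The $f_v$ span a dense subspace, so $\hat\mu$ concentrates at $\mu_{s,\theta}$ in every block, on average over $\theta$. Sampling $q$ slots with or without replacement differs by $O(1/n)$ in total variation. The $q$ marginals are therefore asymptotically independent with law $\mu_{s,\theta}$. Together with the first step, this proves the lemma. ∎

We use Lemma 7 as follows. Attach a bounded number of new workers to random free slots, possibly together with one new task. The change in entropy is the expectation of a continuous function of $P$. So is the expectation of any continuous function of an updated posterior. Up to $o(1)$ on average over $\theta$, both may be computed as if the owners were observed through independent copies of $\mu_{s,\theta}$. Applying this with one extra free slot shows that such an addition changes $\mu_{s,\theta}$ by $o(1)$ in the same sense.

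## C. Proof of Theorem 1

### C.1 Lower bound on the entropy

**Lemma 8.** *For every ring assignment without a seed, including $L=w=1$,*
$$\liminf_{n\to\infty}\frac1nH(G\mid\text{data})\ge\ell\,U(B).$$

*Proof.* Fix $\epsilon>0$. For a state $s$, put
$$\bar H(s)=\mathbb E_\theta H(G\mid D_\theta),\qquad x(s)=(t,\nu)=\Big(\frac{mrw^r}{S},\ \frac1S\sum_ic_i\Big).$$
Let $\kappa(\lambda)=(\lambda-1+3\delta)_+^2\log K/\delta$. On states with $\lambda\le1-\delta$, define
$$\Psi(s)=\frac{\bar H(s)}L-S\,U(x(s),B)+S\kappa(\lambda)+\epsilon St.$$
Choose $s$ within $1/n$ of the infimum of $\Psi$. We claim that $m=0$ for large $n$. Suppose that $m\ge1$. Let $\pi$ attain $U(x(s),B)$, and put $\bar\mu=\mathbb E_\theta\mu_{s,\theta}$.

First, remove one round. By Lemmas 7 and 5, $\bar H/L$ increases by
$$w^r\,\mathbb E_\theta J(\mu_{s,\theta})+o(1)\le w^rJ(\bar\mu)+o(1).$$
By Lemma 6 and (6), $SU$ increases by at least $w^rJ(\pi)-o(1)$. The last two terms of $\Psi$ decrease by $rw^r(\kappa'(\lambda)+\epsilon)+o(1)$. Since $\Psi$ cannot decrease by more than $1/n$,
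$$J(\bar\mu)-J(\pi)\ge r\kappa'(\lambda)+r\epsilon-o(1).\tag{8}$$
As $0\le J\le r\log K$, this forces $\lambda\le1-2\delta$. There is therefore room for another single observation.

Second, add an arbitrary experiment $c$ to the state. The entropy decreases by $L\langle\bar\mu,c\rangle$ minus the conditional total correlation of the $L$ new outputs. By data processing, this correlation is at most that of their labels, which is $o(1)$ by Lemma 7, uniformly in $c$. By Lemma 6 and (6), $SU$ decreases by at most $\langle\pi,c\rangle+o(1)$. Hence, uniformly in $c$,
$$\langle\bar\mu-\pi,c\rangle\le\kappa'(\lambda)+o(1).\tag{9}$$

Third, change the arguments of $J$ from $\pi$ to $\bar\mu$ one at a time. By (3), each change has the form $\langle\bar\mu-\pi,c\rangle$ for an experiment $c$. Thus (9) gives $J(\bar\mu)-J(\pi)\le r\kappa'(\lambda)+o(1)$, which contradicts (8). This proves the claim.

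Finally, when $m=0$ the labels are conditionally independent. The contents of the $\ell$ slots of a task are within $O(1/n)$ in total variation of independent draws. Hence
$$\bar H(s)/L\ge S\,V_B(\nu^\circ)-\eta S\log K-O(1).$$
Since $U(x(s),B)=V_B(\nu^\circ)$ when $t=0$, we obtain $\inf\Psi\ge-\eta S\log K-O(1)$.

Apply this bound to the state with $\lfloor(1-3\delta)S/(rw^r)\rfloor$ rounds and no single observations. By Lemma 6 and (6), its value of $U$ is at least $U(B)-O(\delta)$. Removing the gold disclosures cannot lower the entropy, and adding the missing workers lowers it by $O(\delta n)$. The entropy per task of the full assignment is thus at least $\ell U(B)-O(\delta+\eta+\epsilon)-o(1)$. Let $\delta,\eta,\epsilon\to0$. ∎

### C.2 Upper bound on the entropy

Take $L=w=1$, fix $t\in(0,1)$, and put $x=(t,0)$. Let $\bar H(n,m)$ be the entropy, averaged over $\theta\in[0,\eta]$, of the system with $n$ tasks and $m=t\ell n/r+O(1)$ workers. Let $\mu_\theta$ be its law at a free slot. By Lemma 7, bounded changes of $m$ alter $\mu_\theta$ only by $o(1)$.

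First, consider the system $(n+1,m)$. With probability $1-O(1/n)$, the last task meets $d$ distinct workers once each, where $d$ is asymptotically $\mathrm{Bin}(\ell,t)$. Deleting this task and these workers leaves the system $(n,m-d)$. The other questions of the deleted workers occupy uniformly random free slots of that system. By Lemma 7 and (5), restoring the task and its workers changes the entropy by
$$\mathbb E_\theta\Big[h\big(B_\theta*M(\mu_\theta)^{*d}\big)-d\big(J(\mu_\theta)-\langle\mu_\theta,M(\mu_\theta)\rangle\big)\Big]+o(1).$$
Also $\bar H(n,m-d)-\bar H(n,m)=d\,\mathbb E_\theta J(\mu_\theta)+o(1)$. Averaging over $d$,
$$\bar H(n+1,m)-\bar H(n,m)=\ell\,\mathbb E_\theta\big[V_{B_\theta}(M_x(\mu_\theta))+t\langle\mu_\theta,M(\mu_\theta)\rangle\big]+o(1).$$

Let $m_n=\lfloor t\ell n/r+u\rfloor$ with $u$ uniform on $[0,1)$. Then $\mathbb E_u(m_{n+1}-m_n)=t\ell/r$, and each added worker lowers the entropy by $\mathbb E_\theta J(\mu_\theta)+o(1)$. Therefore
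$$\mathbb E_u\big[\bar H(n+1,m_{n+1})-\bar H(n,m_n)\big]=\ell\,\mathbb E_\theta\Phi_{x,B_\theta}(\mu_\theta)+o(1).\tag{10}$$

Second, we compute the law at a free slot of the system $(n+1,m)$ in two ways. A random free slot belongs to one of the first $n$ tasks with probability $1-o(1)$, so this law is $\mu_\theta+o(1)$ by Lemma 7. By symmetry, it is also the law of the posterior of the last task, given that its first slot is free. By Lemma 7, this is $T_{B_\theta}(M_x(\mu_\theta))+o(1)$. Hence every limit point of the joint law of $(\theta,\mu_\theta)$ is supported on pairs satisfying $\mu=T_{B_\theta}(M_x(\mu))$.

Finally, the upper limit of (10) is therefore at most $\ell\sup_{\theta\le\eta}U(x,B_\theta)$. Sum over $n$. Filling the free slots lowers the entropy, and removing the gold disclosures raises it by at most $\eta n\log K$. Thus
$$\limsup_{n\to\infty}\frac{H_n(B)}n\le\ell\sup_{\theta\le\eta}U(x,B_\theta)+\eta\log K.$$
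Let $t\to1$ and $\eta\to0$, and use upper semicontinuity. Together with Lemma 8, this proves part (i).

### C.3 The law of the posterior

Let $D_\theta^{\sim i}$ be the data without the random disclosure of task $i$. On any assignment, the entropy is affine in each task's gold probability, so
$$\frac d{d\theta}H(G\mid D_\theta)=-\sum_iH(G_i\mid D_\theta^{\sim i}).\tag{11}$$
The right side increases with $\theta$. By part (i), $F$ is convex, its slopes lie in $[-\log K,0]$, and $F(1)=0$.

Fix a point $\theta\in(0,1)$ at which $F$ is differentiable. Put $A=B_\theta$ and $A^{s,c}=A*((1-s)\bot+sc)$. Let $\zeta_n$ be the law of the posterior of a uniformly chosen label, and let $\zeta$ be a limit point of $\zeta_n$.

First, define $a_n(s,c)=(H_n(A)-H_n(A^{s,c}))/(ns)$. Let $C_i$ be the output of $c$ on task $i$, and let $R$ contain each task independently with probability $s$. The chain rule gives
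$$\langle\zeta_n,c\rangle-a_n(s,c)=\frac1n\sum_iI\big(C_i;C_{R\cap[i-1]}\mid D_\theta,R\big).$$
By data processing, this lies between $0$ and $h(\zeta_n)-a_n(s,\top)$. By (11) and convergence of derivatives of convex functions, $h(\zeta_n)\to-(1-\theta)F'(\theta)$. The same value is $\lim_{s\downarrow0}\lim_na_n(s,\top)$. Hence, for every $c$,
$$\langle\zeta,c\rangle=\lim_{s\downarrow0}\frac{\ell\,(U(A)-U(A^{s,c}))}s.\tag{12}$$
The values at $c=c_v$ determine $\zeta$, so $\zeta_n$ converges.

Second, write $\zeta^\pi=A*M(\pi)^{*\ell}$. Directly from the definition,
$$\ell\big(\Phi_A(\pi)-\Phi_{A^{s,c}}(\pi)\big)=s\langle\zeta^\pi,c\rangle.$$
If $\pi$ is a maximizer for $A$, Lemma 6 gives $U(A^{s,c})\ge\Phi_{A^{s,c}}(\pi)$. By (12),
$$\langle\zeta,c\rangle\le\langle\zeta^\pi,c\rangle\quad\text{for every }c.\tag{13}$$

Finally, let $\bar c$ be a mixture that gives positive weight to every $c_v$ with $v$ rational. Let $\pi_s$ be a maximizer for $A^{s,\bar c}$, and let $\pi$ be a limit point as $s\downarrow0$. By continuity and (12), $\pi$ is a maximizer for $A$. Lemma 6 gives $U(A)\ge\Phi_A(\pi_s)$, so (12) yields $\langle\zeta,\bar c\rangle\ge\langle\zeta^\pi,\bar c\rangle$. Thus (13) is an equality for every rational $v$, and $\zeta=\zeta^\pi$. This proves part (ii). ∎

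## D. Proofs of Theorems 2 and 3

### D.1 The coupled recursion

For a sequence of experiments $\mu=(\mu_z)_{z\in\mathbb Z}$, put
$$\bar\mu_y=\frac1w\sum_{j=0}^{w-1}\mu_{y+j},\qquad C_z(\mu)=\frac1w\sum_{j=0}^{w-1}M(\bar\mu_{z-j}).$$

For fixed $k$, the neighborhood used by BP at a task is a tree with probability $1-O(1/n)$. Its offsets are asymptotically independent and uniform, and BP computes the exact posterior given the data on this tree.

Let $B^{(z)}=\top$ in the seed and $B^{(z)}=B_\theta$ elsewhere, extended periodically to $\mathbb Z$. The limiting law of the belief in block $z$ is $B^{(z)}*(c_z^k)^{*\ell}$, where
$$c_z^0=\bot,\qquad\mu_z^k=T_{B^{(z)}}(c_z^k),\qquad c_z^{k+1}=C_z(\mu^k).$$
The sequence $c_z^k$ increases to a limit $c_z^\infty$.

Write $\Phi_\theta=\Phi_{B_\theta}$ and $e(\mu)=h(B*M(\mu)^{*\ell})$. Then
$$\ell\Phi_{\theta'}(\mu)=\ell\Phi_\theta(\mu)-(\theta'-\theta)\,e(\mu).\tag{14}$$
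If $\pi$ is a maximizer for $B_\theta$, Lemma 6 shows that this affine function of $\theta'$, with $\mu=\pi$, supports $F$ at $\theta$. Hence $e(\pi)=-F'(\theta)$ at interior points of differentiability.

**Lemma 9.** *Let $0<\theta_0<\theta_1=\theta_0+\eta\le\theta$, and let $\pi$ be a maximizer for $B_{\theta_0}$. Let $\pi^+\succeq\pi$ be the limit of its iterates under $T_{B_{\theta_1}}\circ M$. Then there is $\pi^-\preceq\pi^+$ such that $c_z^\infty\succeq M(\pi^-)$ for every block outside the seed, and*
$$e(\pi^-)\le e(\pi)+\frac{\ell\log K}{\eta w}.$$

*Proof.* Write $T=T_{B_{\theta_1}}$ and $V=V_{B_{\theta_1}}$.

First, we construct a comparison sequence. For $z\le0$, keep $\nu_z^k=\pi^+$. For $z\ge1$, start from $\nu_z^0=\bot$ and set $\nu_z^{k+1}=T(C_z(\nu^k))$. By induction, $\nu_z^k\preceq\pi^+$, and $\nu_z^k$ increases in $k$ and decreases in $z$. Since $C_z$ involves only indices within $w-1$ of $z$, induction also gives $\nu_z^k\preceq\mu_z^k$ for $z>-w$.

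Let $\nu_z=\lim_k\nu_z^k$ and $\pi^-=\lim_{z\to\infty}\nu_z$. Then $\pi^-$ is a fixed point of $T\circ M$, and $c_z^\infty\succeq M(\pi^-)$ for all $z\ge1$. With $c_z=C_z(\nu)$, we have $T(c_z)\preceq\nu_z$ for every $z\in\mathbb Z$.

Second, we compare the two ends of the sequence. By (4) and (2),
$$V(c_{z-1})-V(c_z)\le b(\nu_{z-1},c_{z-1}-c_z),$$
$$Q(\bar\nu_{y-1})-Q(\bar\nu_y)\le b(\bar\nu_{y-1}-\bar\nu_y,M(\bar\nu_{y-1})).$$
By (2), for $\mu\preceq\mu'$ and every $c$,
$$h(\mu')-h(\mu)\le b(\mu'-\mu,c)\le0.\tag{15}$$
All the sums below therefore converge absolutely. Summed over $y$, the right side of the inequality for $Q$ equals $\sum_zb(\nu_{z-1}-\nu_z,c_{z-1})$. Moreover,
$$b(\nu_{z-1},c_{z-1})-b(\nu_z,c_z)=b(\nu_{z-1},c_{z-1}-c_z)+b(\nu_{z-1}-\nu_z,c_z).$$
Summing the two inequalities and subtracting the sum of these identities gives
$$\Phi_{\theta_1}(\pi^+)-\Phi_{\theta_1}(\pi^-)\le\sum_zb(\nu_{z-1}-\nu_z,\,c_{z-1}-c_z).$$

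Third, $c_{z-1}-c_z=(M(\bar\nu_{z-w})-M(\bar\nu_z))/w$. By (15), each summand is at most $(h(\nu_z)-h(\nu_{z-1}))/w$, so the sum is at most $\log K/w$. With Lemma 6,
$$\Phi_{\theta_1}(\pi^-)\ge\Phi_{\theta_1}(\pi^+)-\frac{\log K}w\ge\Phi_{\theta_1}(\pi)-\frac{\log K}w.$$

Finally, Lemma 6 also gives $\Phi_{\theta_0}(\pi^-)\le U(B_{\theta_0})=\Phi_{\theta_0}(\pi)$. Subtract the two inequalities and use (14). ∎

### D.2 Proof of Theorem 2

The bound is trivial unless $\ell/(\theta w)\le1/2$, so assume this. Put $\eta=\sqrt{\ell\theta/(8w)}\le\theta/4$.

First, we choose a gold level at which $F'$ varies slowly. Since $-\log K\le F'\le0$,
$$\int_0^{\theta/2}\big(F'(u+2\eta)-F'(u)\big)\,du\le2\eta\log K.$$
Hence there is $\theta_0\in(0,\theta/2)$ such that $F$ is differentiable at $\theta_0$ and at $\theta_2=\theta_0+2\eta$, and
$$F'(\theta_2)-F'(\theta_0)\le\frac{4\eta\log K}\theta.$$
Let $\pi$ be the maximizer for $B_{\theta_0}$ from Theorem 1(ii). Take $\pi^\pm$ from Lemma 9 with $\theta_1=\theta_0+\eta$.

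Second, we compare $\pi^+$ with $\pi$. By Lemma 6 and (14),
$$F(\theta_2)\ge\ell\Phi_{\theta_1}(\pi^+)-\eta\, e(\pi^+)\ge F(\theta_0)-\eta\, e(\pi)-\eta\, e(\pi^+).$$
Convexity gives $F(\theta_0)-F(\theta_2)\ge-2\eta F'(\theta_2)$. Since $e(\pi)=-F'(\theta_0)$,
$$e(\pi)-e(\pi^+)\le2\big(F'(\theta_2)-F'(\theta_0)\big)\le\frac{8\eta\log K}\theta.$$

Third, Lemma 9 now gives
$$e(\pi^-)-e(\pi^+)\le\Big(\frac{8\eta}\theta+\frac\ell{\eta w}\Big)\log K=4\sqrt2\,\log K\sqrt{\frac\ell{\theta w}}.$$
Apply (1), using $\pi^-\preceq\pi^+$ and $\pi\preceq\pi^+$:
$$\mathrm{err}\big(B*M(\pi^-)^{*\ell}\big)\le\mathrm{err}\big(B*M(\pi)^{*\ell}\big)+2\sqrt{\log K}\Big(\frac\ell{\theta w}\Big)^{1/4}.$$

Finally, by Lemma 9 the limiting error rate of BP is at most $1-\theta$ times the left side. By Theorem 1(ii),
$$(1-\theta)\,\mathrm{err}\big(B*M(\pi)^{*\ell}\big)\le\lim_nR_n^*(B_{\theta_0})\le\liminf_nR_n^*(B).$$
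This proves the theorem. ∎

### D.3 Proof of Theorem 3

On the coupled assignment with gold probability $\theta$, define
$$e_n^*(\theta)=\frac1n\sum_iH(G_i\mid D_\theta^{\sim i}),\qquad e^k(\theta)=\frac1L\sum_{z\notin\text{seed}}h\big(B*(c_z^k)^{*\ell}\big).$$
Seed tasks contribute zero to $e_n^*$.

First, disclosing the seed lowers the entropy per task by at most $(w/L)\log K$. Lemma 8 and (11) therefore give
$$\int_0^1e_n^*(\theta)\,d\theta\ge F(0)-\frac wL\log K-o(1).$$

Second, put $\eta=\sqrt{\ell/w}$. By Lemma 9, for almost every $\theta\in(\eta,1)$,
$$e^\infty(\theta)\le-F'(\theta-\eta)+\frac{\ell\log K}{\eta w}.$$
Also $e^\infty\le\log K$ everywhere. Thus $\int_0^1e^\infty\le F(0)+2\sqrt{\ell/w}\,\log K$. By monotone convergence,
$$\lim_k\limsup_n\int_0^1(e^k-e_n^*)\,d\theta\le\Big(2\sqrt{\frac\ell w}+\frac wL\Big)\log K.\tag{16}$$

Finally, the data in the neighborhood of a task are a garbling of the full data. Hence, for fixed $k$ and uniformly in $\theta$, we have $e^k-e_n^*\ge-o(1)$. By (1),
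$$R^{\rm BP}_{n,k}(\theta)-R_n^{\rm SC}(\theta)\le\sqrt{(e^k(\theta)-e_n^*(\theta))_+/2}+o(1).$$
Average over $[\varepsilon,2\varepsilon]$, and apply Jensen's inequality and (16). ∎
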